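# Limits of Spatial Adaptation in Image Deblurring When the Transfer Function Has Zeros

Claude

*Autonomous unpublished manuscript*

*Abstract*—Adaptive deblurring must learn both the smoothness of an image near the point of estimation and the decay of its spectrum. We determine how well this can be done for the pointwise mean-squared error in white noise on the plane. The blur is known, and its transfer function has evenly spread zeros, as for box-car, defocus, and motion blur. For local smoothness $s$ and a spectral exponent $\beta$ below a saturation level, the minimax rates can be attained simultaneously, up to logarithms, exactly on totally ordered sets of pairs $(s,\beta)$. Every estimator therefore loses a power of the sample size, along a subsequence, at almost every such pair. We also prove a complete class theorem. Over all regular local moduli and spectral envelopes, any estimator is matched, up to a logarithmic factor, by the intersection of confidence intervals (ICI) rule applied to one chain of linear filters. The polynomial loss persists, in a strip of parameters, for circular box-car blur of badly approximable width.

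*Index Terms*—Adaptive scale, deblurring, intersection of confidence intervals (ICI), local polynomial approximation (LPA), lower bounds, Wiener inverse.

## I. INTRODUCTION

An image $y$ is blurred by a known point spread function (PSF) $v$ and observed in Gaussian white noise:

$$dZ(x)=(v*y)(x)\,dx+n^{-1/2}dW(x),\qquad x\in\mathbb R^2. \tag{1}$$

This is the continuous counterpart of sampling with interval $\Delta$ and noise variance $\sigma^2$, where $n=(\sigma\Delta)^{-2}$. The PSF is a finite real measure. Capital letters denote Fourier transforms, so $V(\lambda)=\int e^{-2\pi i\langle\lambda,x\rangle}v(dx)$. We estimate $y$ at one point, taken as the origin.

Katkovnik, Egiazarian, and Astola [1] combine two adaptive devices for this task. The ICI rule [2] selects the window of an LPA kernel according to the local smoothness. A regularized Wiener inverse (RWI) uses a pilot estimate of the spectrum $|Y|$. Assuming that $|V|$ decays like $|\lambda|^{-\alpha}$ and never vanishes, they derive the oracle rate $n^{-s/(s+\alpha+1)}$ for integer smoothness $s$. They describe the price of adaptation as logarithmic, in line with [3] and [4]. Their first experiment, however, uses a box-car PSF, whose transform vanishes on a grid of lines.

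Zeros have been studied mostly in one dimension. Hall and Meister [5] introduced frequency-dependent ridge estimators and found that the integrated risk saturates. Johnstone and Raimondo [6] related periodic box-car deconvolution to Diophantine approximation. For density deconvolution, Belomestny and Goldenshluger [7] showed that zeros are harmless when the density has light enough tails. The closest adaptation result known to us is that of Goldenshluger and Kim [8]. They adapt jointly to *global* Hölder smoothness and to spatial tail decay, and the pointwise price is again logarithmic.

For the two quantities used in [1], local smoothness and spectral decay, we show that the price is polynomial. Under a blur with zeros, a small detail at the origin is nearly indistinguishable from a train of negative copies of that detail placed elsewhere. The detail is locally rough but has a small spectrum. The train has a larger spectrum but vanishes near the origin. Either piece of prior knowledge resolves the ambiguity, and the data do not.

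Polynomial prices for nonnested classes are known in other settings. Cai and Low [9] explain them by a between-class modulus of continuity, and our lower bound uses their two-class principle. Unions of convex classes can in general be handled by aggregating pairwise estimates [10]. What is special here is that pairs of classes control the upper envelope of an entire family. One linear filter per accuracy level then suffices, and the ICI rule can match every other method.

Section II defines the estimates, Section III states the results, and Section IV treats particular blurs and the circular model. The proofs are in the Appendix.

## II. ADAPTIVE DEBLURRING

### A. LPA Kernel and Regularized Inverse

Fix an integer $m\ge0$. Let $g$ be an LPA kernel of order $m$ with an infinitely smooth window supported in the unit disc. We use only that $g$ is real, smooth, supported in that disc, and satisfies $\int gP=P(0)$ for polynomials $P$ of degree at most $m$.

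Given a scale $h\in(0,1]$, a spectral envelope $S=S(|\lambda|)$, and $\tau>0$, put

$$K(\lambda)=G(h\lambda)\,\frac{V(-\lambda)S}{|V(\lambda)|^2S+\tau},\qquad \hat y=\int k(-x)\,dZ(x). \tag{2}$$

This is the RWI filter of [1] with the envelope of $|Y|$ in place of $|Y|^2$. It is also a ridge filter in the spirit of [5]. Proposition 4 shows that the change of power matters.

### B. ICI Selection

Let $\hat y_0=0$, and let $\hat y_1,\dots,\hat y_J$ be estimates of the form (2). For a threshold $\Gamma\ge1$ define

$$D_j=[\hat y_j-\Gamma2^{-j},\ \hat y_j+\Gamma2^{-j}].$$

Let $j^+$ be the largest $j\le J$ for which $D_0\cap\dots\cap D_j\ne\emptyset$, and set $\hat y^+=\hat y_{j^+}$. This is the rule of [1], [2] with two changes. The widths use upper bounds for the standard deviations, and $S$ and $\tau$ may vary along the list together with $h$.

## III. ASYMPTOTIC THEORY

### A. Assumptions

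Below, $|E|$ is the area of a set $E$. The PSF satisfies the following for some $\alpha\ge0$, $0<\kappa<2$, $q\ge0$, and $R_0\ge1$.

1) *The zeros are not too flat.* For $R\ge1$ and $t>0$,
$$\big|\{|\lambda|\le R:\ R^\alpha|V(\lambda)|\le t\}\big|\le CR^2t^\kappa\ln^q(e+1/t).$$

2) *The zeros are evenly spread.* For $R\ge R_0$ and $0<p\le1$, there is a set $E=E(R,p)=-E$ in $\{|\lambda|\le R\}$ such that
$$|E|\ge cpR^2,\qquad |E\cap Q|\le Cp,\qquad |V|\le CR^{-\alpha}p^{1/\kappa}\ \text{ on }E,$$
for every unit square $Q$ of the integer lattice.

Set $\mu=2/\kappa-1>0$. For simple zeros, $\kappa=\mu=1$.

Fix $s_0\in(0,m+1]$. A *profile* $\theta=(\varphi,S)$ consists of a local modulus $\varphi$ on $(0,1]$ and an envelope $S$ on $[0,\infty)$ with the following properties.

3) $\varphi$ is nondecreasing, $h^{-m-1}\varphi(h)$ is nonincreasing, $\varphi(1)=1$, and $\varphi(h)\le h^{s_0}$.

4) $S$ is nonincreasing, $R^{m+3}S(R)$ is nondecreasing, and $S=1$ on $[0,1]$.

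5) $\varphi(1/R)\le R^2S(R)$ for $R\ge1$.

Both functions are then continuous. Condition 5) says that the stated local smoothness is at least what the envelope alone would suggest.

The class $\mathcal F_\theta$ consists of the real $y\in L^2(\mathbb R^2)$ with $|y(0)|\le1$ and

$$\inf_{\deg P\le m}\ \sup_{|x|\le h}|y(x)-P(x)|\le\varphi(h)\quad(0<h\le1),\qquad |Y(\lambda)|\le S(|\lambda|). \tag{3}$$

The local derivative bound of [1] corresponds to $\varphi(h)=\min(h^{s_0},Lh^{m+1})$ with $L\ge1$. Unlike [1], we do not bound $|Y|$ from below. For any estimator $\hat y$, write

$$\mathcal R_n(\hat y,\theta)=\sup_{y\in\mathcal F_\theta}\mathbb E(\hat y-y(0))^2 .$$

Profiles are ordered pointwise. The pointwise supremum of any nonempty family of profiles is a profile, called its *join*. The join of two profiles is written $\theta'\vee\theta''$. Throughout, $n\ge3$. Unless stated otherwise, constants $c,C>0$ depend only on $v$, $g$, $m$, and $s_0$.

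For $0<A<1$ define

$$N_\theta(A)=A^{-2-\mu}\sup\big\{R^{2\alpha+2}(R^2S(R))^\mu:\ R\ge1,\ \varphi(1/R)>A\big\}. \tag{4}$$

This will be the sample size needed for accuracy $A$. Let $\hat y_{\theta,A}$ be the estimate (2) with the envelope of $\theta$ and

$$h=\max\{h':\varphi(h')\le A\},\qquad \tau=\frac1{A\,N_\theta(A)}. \tag{5}$$

A *chain* is a list of profiles $\theta_1\ge\dots\ge\theta_J$, possibly empty, with $N_{\theta_j}(2^{-j})\le n$. Its ICI estimate $\hat y^+$ uses $\hat y_j=\hat y_{\theta_j,2^{-j}}$ and $\Gamma=\Gamma_0\ln^{q+1}n$, where $\Gamma_0$ is a sufficiently large constant.

### B. Lower Bound and Complete Class

Conditions 1) and 2) are assumed in the rest of this section.

*Proposition 1:* There is $c_1>0$ such that, for any profiles $\theta',\theta''$, any $A\in(0,1)$ with $n<N_{\theta'\vee\theta''}(A)$, and any estimator,

$$\max\{\mathcal R_n(\hat y,\theta'),\ \mathcal R_n(\hat y,\theta'')\}\ge c_1A^2 .$$

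Thus serving two classes is as hard as serving the class with the worse modulus *and* the worse envelope. The next result shows that there is no other obstruction.

Let $\Theta$ be a set of profiles. Call $u:\Theta\to[0,\infty]$ *feasible* at $n$ if, for all $\theta',\theta''\in\Theta$ and $A\in(0,1)$,

$$\max\{u(\theta'),u(\theta'')\}<A^2\quad\Longrightarrow\quad N_{\theta'\vee\theta''}(A)\le n .$$

*Proposition 2:* For every feasible $u$ there is a chain with

$$\mathcal R_n(\hat y^+,\theta)\le C\,u(\theta)\ln^{2q+2}n,\qquad\theta\in\Theta.$$

In particular, for every $n$ and every estimator $\hat y$ there is a chain such that

$$\mathcal R_n(\hat y^+,\theta)\le C\,\mathcal R_n(\hat y,\theta)\ln^{2q+2}n\qquad\text{for all profiles }\theta. \tag{6}$$

The chain depends on $n$ and on the competitor $\hat y$, but not on $\theta$ or on the data. In terms of these maximal risks, pilot estimates, wavelet shrinkage, and learned priors can gain at most a logarithmic factor over a suitably designed LPA-ICI estimate.

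### C. Convergence Rates

Consider $\varphi(h)=h^s$ and $S(R)=\max(1,R)^{-\beta}$, with $(s,\beta)$ in

$$\Pi=\{s_0\le s\le m+1,\ \ 0\le\beta\le s+2\}.$$

The join of two such profiles has parameters $(\min(s',s''),\min(\beta',\beta''))$. Formula (4) gives $N_\theta(A)=A^{-2/r(\theta)}$, where

$$r(s,\beta)=\frac{2s}{(2+\mu)s+\mu(\beta_c-\beta)_+},\qquad \beta_c=2+\frac{2\alpha+2}{\mu}. \tag{7}$$

*Proposition 3:*

1) For $\theta\in\Pi$,
$$c\,n^{-r(\theta)}\le\inf_{\hat y}\mathcal R_n(\hat y,\theta)\le C\,n^{-r(\theta)}\ln^{2q+2}n .$$

2) Let $\Theta\subset\Pi$ and $\gamma:\Theta\to[0,\infty)$. Some sequence of estimators has risk at most $n^{-\gamma(\theta)+o(1)}$ at every $\theta\in\Theta$ if and only if
$$\min\{\gamma(\theta'),\gamma(\theta'')\}\le r(\theta'\vee\theta'')\qquad\text{for all }\theta',\theta''\in\Theta. \tag{8}$$
In that case ICI estimates achieve $Cn^{-\gamma(\theta)}\ln^{2q+2}n$.

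3) On $\Theta\subset\Pi\cap\{\beta<\beta_c\}$, the exponent $\gamma=r$ is attainable if and only if $\Theta$ is totally ordered coordinatewise. Hence, for every sequence of estimators and almost every $\theta\in\Pi$ with $\beta<\beta_c$, there is $\eta>0$ such that
$$\mathcal R_n(\hat y,\theta)\ge n^{-r(\theta)+\eta}\qquad\text{for infinitely many }n .$$

If either $s$ or $\beta$ is known, the parameter set is totally ordered, and adaptation costs at most logarithms. The same holds on the line $\beta=s+2\le\beta_c$, where (7) reduces to the exponent $s/(s+\alpha+1)$ of [1]. The polynomial price appears when the two parameters vary independently.

Even without adaptation, the RWI filter of [1] can be improved by a power of $n$.

*Proposition 4:* Let $\kappa=1$, $\alpha+2<\beta<m+3$, and $\theta=(\beta-2,\beta)\in\Pi$. For a small $\delta=\delta(\beta)>0$, all real images with $|Y|=\delta S$ belong to $\mathcal F_\theta$. Apply to them the RWI filter with the exact power spectrum,

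$$K(\lambda)=G(h\lambda)\frac{V(-\lambda)S^2}{|V(\lambda)|^2S^2+\tau}.$$

For any deterministic $h=h_n\in(0,1]$ and $\tau=\tau_n>0$, its maximal risk over these images is at least $n^{-r_W-o(1)}$, where

$$r_W=\frac{2(\beta-2)}{3(\beta-2)+\alpha+2}<r(\theta).$$

## IV. EXAMPLES

### A. Standard Blurs

Table I lists four PSFs, with $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. The last is the $5\times5$ binomial mask used in [1], regarded as a measure on the integer lattice.

**TABLE I.** Parameters and minimax exponents

| PSF | $V(\lambda)$ | $\alpha$ | $\kappa$ | $q$ | $r(s,\beta)$ |
|---|---|---|---|---|---|
| Box-car | $\operatorname{sinc}\lambda_1\operatorname{sinc}\lambda_2$ | 2 | 1 | 1 | $2s/(3s+(8-\beta)_+)$ |
| Defocus | $J_1(2\pi\lvert\lambda\rvert)/(\pi\lvert\lambda\rvert)$ | 3/2 | 1 | 0 | $2s/(3s+(7-\beta)_+)$ |
| Motion | $\operatorname{sinc}\lambda_1$ | 1 | 1 | 0 | $2s/(3s+(6-\beta)_+)$ |
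| Binomial | $\cos^4\pi\lambda_1\cos^4\pi\lambda_2$ | 0 | 1/4 | 1 | $2s/(9s+(16-7\beta)_+)$ |

To check condition 1), suppose that $\xi\ge0$ satisfies

$$\operatorname{meas}\{|t|\le R:\xi(t)\le z\}\le CRz^\kappa\qquad(z>0). \tag{9}$$

Then the set $\{|\lambda|\le R:\xi(\lambda_1)\xi(\lambda_2)\le t\}$ has measure at most $CR^2t^\kappa\ln(e+1/t)$. Indeed, for $t<1$, each of the cases $\xi(\lambda_1)\le t$ and $\xi(\lambda_1)>1$ contributes at most $CR^2t^\kappa$. So does each dyadic range of $\xi(\lambda_1)$ between $t$ and $1$.

Bound (9) holds for $\xi=R|\operatorname{sinc}|$ with $\kappa=1$, and for $\xi=\cos^4(\pi\,\cdot)$ with $\kappa=1/4$. This gives 1) for the box-car, motion, and binomial PSFs. For condition 2) take

$$E=\{R/4\le|\lambda_1|,|\lambda_2|\le R/2,\ \operatorname{dist}(\lambda_1,\mathbb Z)\le p/2\},$$

with $\mathbb Z+1/2$ in place of $\mathbb Z$ for the binomial mask.

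For defocus, the zeros of $J_1$ are simple. The standard asymptotics of $J_1$ and $J_1'$ give $|V(\lambda)|\asymp(1+|\lambda|)^{-3/2}\operatorname{dist}(|\lambda|,\mathcal Z)$, where the set $\mathcal Z$ of zero radii has gaps bounded above and below. Both conditions follow, with $E=\{R/2\le|\lambda|\le R,\ \operatorname{dist}(|\lambda|,\mathcal Z)\le p\}$.

As a numerical illustration, take the box-car PSF with $m=6$ and $s_0=1$. The classes $(s,\beta)=(6,2)$ and $(3,5)$ each have minimax exponent $1/2$. Their join is $(3,2)$, so **every estimator has risk at least $cn^{-2/5}$ on one of them**. For the class $(6,8)$, the RWI filter with the true spectrum has exponent at most $6/11$, while (2) attains $2/3$.

### B. Circular Convolution

On the plane, the images used for the lower bound spread over an increasing area. The loss also occurs in a fixed field of view.

Let $y$ be 1-periodic in both variables, and let (1) be observed on the unit torus. Let $v$ be uniform on $[-a/2,a/2]^2$, where $a\in(0,1)$ is badly approximable:

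$$\operatorname{dist}(ja,\mathbb Z)\ge c_a/|j|\qquad(j\in\mathbb Z,\ j\ne0).$$

Frequencies in (2) and (3) now range over $\mathbb Z^2$. We keep $\alpha=2$ and $\kappa=q=1$. Call $\Theta\subset\Pi\cap\{\beta\le8\}$ *narrow* if

$$s'(s''+2-\beta')\le s''\qquad\text{for all }(s',\beta'),(s'',\beta'')\in\Theta. \tag{10}$$

*Proposition 5:* In the circular model, Propositions 1–3 hold for the profiles in any narrow set. In particular, every sequence of estimators loses a power of $n$, along a subsequence, at almost every point of $\Pi$ with $s+1<\beta<s+2$ and $\beta<8$.

For example, $(7/2,9/2)$ and $(3,5)$ form a narrow set. Each has exponent $1/2$, while their best common exponent is $12/25$.

## V. CONCLUSION

For blurs satisfying 1) and 2), the attainable pointwise risks over the classes (3) are characterized, up to logarithms, by a condition on pairs of profiles. The logarithmic price familiar from nonvanishing transfer functions does not extend to joint adaptation. A designer must choose a tradeoff between local smoothness and spectral decay, and the ICI rule can realize every feasible choice. We have not determined the exact logarithmic factors, or the attainable rates in the circular model outside narrow sets.

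## APPENDIX

### A. Two Upper Bounds

*Lemma 1:* Let $y\in\mathcal F_\theta$ and $\ell=\ln^{q+1}(e/A)$. Then

$$|\mathbb E\hat y_{\theta,A}-y(0)|\le CA\ell,\qquad \operatorname{var}\hat y_{\theta,A}\le CA^2\ell\,N_\theta(A)/n .$$

*Proof:* Write $N=N_\theta(A)$ and

$$B=\int|G(h\lambda)|\,\frac{\tau S}{|V|^2S+\tau}\,d\lambda .$$

By polynomial reproduction, $\int G(h\lambda)Y\,d\lambda=\int g(x)y(-hx)\,dx$ differs from $y(0)$ by at most $(1+\|g\|_1)\varphi(h)\le CA$. The mean $\int KVY\,d\lambda$ differs from this integral by at most $B$. The variance satisfies

$$n^{-1}\|K\|_2^2\le\|G\|_\infty\frac{B}{n\tau}=\|G\|_\infty\frac{BAN}{n} .$$

It remains to show that $B\le CA\ell$.

Condition 3) gives $h\ge A^{1/s_0}$, and hence $\tau\ge A^C$. Divide the plane into the unit disc ($R=1$) and the annuli $R/2<|\lambda|\le R$, $R=2,4,\dots$. Put $t^2=\tau R^{2\alpha}/S(R)\ge\tau$. On the piece indexed by $R$, the integrand of $B$ is at most

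$$C_M(1+hR)^{-M}S(R)\min\{1,\ t^2/(R^\alpha|V|)^2\}$$

for any fixed $M$.

Split this piece according to $R^\alpha|V|\le t$ or $2^{i-1}t<R^\alpha|V|\le2^it$, $i\ge1$. Condition 1) and the convergence of $\sum_i2^{i(\kappa-2)}$ bound its contribution by

$$C_M(1+hR)^{-M}R^2S(R)\,t^\kappa\ln^q(e/A).$$

Since $2/\kappa=1+\mu$,

$$R^2S(R)\,t^\kappa=\big[\tau R^{2\alpha+2}(R^2S(R))^\mu\big]^{\kappa/2}.$$

For $R\le1/h$, formulas (4), (5) and continuity bound this by $[\tau A^{2+\mu}N]^{\kappa/2}=A$. For $R>1/h$, monotonicity of $S$ bounds it by $A(hR)^{\kappa(\alpha+1+\mu)}$. At most $C\ln(e/A)$ pieces have $hR\le1$. The others form a convergent geometric series when $M$ is large. □

*Lemma 2:* For any chain, any $1\le j\le J$, and $y\in\mathcal F_{\theta_j}$,

$$\mathbb E(\hat y^+-y(0))^2\le18\,\Gamma^24^{-j}.$$

The same bound holds with $j=0$ whenever $|y(0)|\le1$.

*Proof:* This is the usual ICI argument [2]. Since $N_\theta(A)\ge A^{-2}$, we have $4^J\le n$. For $1\le i\le j$, the image lies in $\mathcal F_{\theta_i}$. By Lemma 1, $\hat y_i$ has bias at most $C2^{-i}\ln^{q+1}n$ and standard deviation at most $C2^{-i}\ln^{(q+1)/2}n$. For large $\Gamma_0$, the Gaussian tail bound gives $\mathbb P\{y(0)\notin D_i\}\le n^{-2}$.

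If $y(0)$ lies in $D_0,\dots,D_j$, then $j^+\ge j$ and $D_{j^+}$ meets $D_j$. The error is then at most $3\Gamma2^{-j}$. In every case $D_{j^+}$ meets $D_0\ni y(0)$, so the error is at most $3\Gamma$. The mean-squared error is therefore at most $9\Gamma^2(4^{-j}+Jn^{-2})\le18\Gamma^24^{-j}$. □

### B. Proof of Proposition 1

Let $(\varphi,S)=\theta'\vee\theta''$. By (4), there is $\rho\ge1$ with

$$\varphi(1/\rho)>A,\qquad n<A^{-2-\mu}\rho^{2\alpha+2}(\rho^2S(\rho))^\mu. \tag{11}$$

Choose $\theta_a,\theta_b\in\{\theta',\theta''\}$, possibly equal, with $S_a(\rho)=S(\rho)$ and $\varphi_b(1/\rho)>A$. Condition 5) gives

$$A\rho^{-2}\le S_b(\rho)\le S_a(\rho). \tag{12}$$

Conditions 3) and 4) give, for $i=a,b$,

$$S_i(|\lambda|)\ge S_i(\rho)(1+|\lambda|/\rho)^{-m-3},\qquad \varphi_b(h)\ge A\min\{1,(\rho h)^{m+1}\}. \tag{13}$$

*A nearly invisible function.* Put $p=A/(\rho^2S(\rho))\le1$ and $R=R_0\rho$. Take $E=E(R,p)$ from condition 2). For a small constant $\delta>0$, let $f$ be the real function with transform

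$$F=\delta A\,1_E/|E| .$$

Then $f(0)=\|F\|_1=\delta A$, and $\|F\|_\infty\le C\delta A/(p\rho^2)=C\delta S_a(\rho)$. By 2) and (11),

$$\|v*f\|_2^2\le C\delta^2A^2\rho^{-2\alpha-2}p^{\mu}\le C\delta^2/n. \tag{14}$$

*Splitting it between the classes.* Fix a real, smooth, compactly supported $\chi$ that equals one on the unit disc, and let $X$ be its transform. Set

$$y_b=\chi f,\qquad y_a=(\chi-1)f .$$

The image $y_a$ vanishes on the unit disc. On that disc $y_b=f$ is bounded by $\delta A$, and its derivatives of order $m+1$ are bounded by $C\delta A\rho^{m+1}$. Its local approximation error is therefore at most $C\delta A\min\{1,(\rho h)^{m+1}\}$. By (13), this is at most $C\delta\varphi_b(h)$.

Next consider $Y_b=X*F$. The even spread of $E$ and the rapid decay of $X$ give

$$|Y_b(\lambda)|\le\|F\|_\infty\sum_Q|E\cap Q|\sup_{\xi\in Q}|X(\lambda-\xi)|\le Cp\|F\|_\infty\le C\delta A\rho^{-2}.$$

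For $|\lambda|>2R$ we also have $|Y_b(\lambda)|\le C\|F\|_1|\lambda|^{-m-3}$. Together with (12) and (13), these bounds yield

$$|Y_b(\lambda)|\le C\delta A\rho^{-2}(1+|\lambda|/\rho)^{-m-3}\le C\delta\min\{S_a(|\lambda|),S_b(|\lambda|)\}.$$

Since $F$ is supported in $|\lambda|\le R_0\rho$, (13) also gives $|F|\le C\delta S_a$. Hence $|Y_a|=|Y_b-F|\le C\delta S_a$. For small $\delta$, we conclude that $y_a\in\mathcal F_{\theta_a}$ and $y_b\in\mathcal F_{\theta_b}$.

*Testing.* The two images differ by $f$, so their values at the origin differ by $\delta A$. By (14), the Kullback–Leibler divergence between the observation laws is $n\|v*f\|_2^2/2\le1/2$ for small $\delta$. Pinsker's inequality gives $\int\min(d\mathbb P_a,d\mathbb P_b)\ge1/2$. Therefore

$$\mathbb E_a(\hat y-y_a(0))^2+\mathbb E_b(\hat y-y_b(0))^2\ge\frac{(\delta A)^2}{2}\int\min(d\mathbb P_a,d\mathbb P_b)\ge\frac{\delta^2A^2}{4}.$$

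Take $c_1=\delta^2/8$. □

### C. Proof of Proposition 2

If $\theta^*=(\varphi^*,S^*)$ is the join of a nonempty family $\Lambda$, then

$$N_{\theta^*}(A)=\sup_{\theta',\theta''\in\Lambda}N_{\theta'\vee\theta''}(A). \tag{15}$$

The inequality $\ge$ follows from monotonicity. For the converse, fix $R$ with $\varphi^*(1/R)>A$. Some member of $\Lambda$ has $\varphi'(1/R)>A$, and some member has $S''(R)$ arbitrarily close to $S^*(R)$. Inserting this pair in (4) proves (15).

For $j\ge1$, let $\Theta_j=\{\theta\in\Theta:u(\theta)<4^{-j}\}$. These sets decrease with $j$. When $\Theta_j$ is nonempty, let $\theta_j$ be its join. Feasibility and (15) give $N_{\theta_j}(2^{-j})\le n$. Thus only finitely many $\Theta_j$ are nonempty, and their joins form a chain.

Given $\theta\in\Theta$, let $j$ be the largest index with $\theta\in\Theta_j$, or $j=0$ if there is none. Then $u(\theta)\ge4^{-j-1}$, and $\mathcal F_\theta\subset\mathcal F_{\theta_j}$ when $j\ge1$. Lemma 2 gives $\mathcal R_n(\hat y^+,\theta)\le72\,\Gamma^2u(\theta)$.

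Finally, Proposition 1 says that $u=\mathcal R_n(\hat y,\cdot)/c_1$ is feasible. This proves (6). □

### D. Proof of Proposition 3

Letting $A$ increase to $n^{-r(\theta'\vee\theta'')/2}$ in Proposition 1 gives

$$\max\{\mathcal R_n(\hat y,\theta'),\mathcal R_n(\hat y,\theta'')\}\ge c_1n^{-r(\theta'\vee\theta'')}.$$

This proves the lower bound in part 1) and the necessity of (8). The upper bound in part 1) is Lemma 1 with $A=n^{-r(\theta)/2}$.

Suppose that (8) holds, and put $u=n^{-\gamma}$. If $\max\{u(\theta'),u(\theta'')\}<A^2$, then $n^{-r(\theta'\vee\theta'')}<A^2$, that is, $N_{\theta'\vee\theta''}(A)<n$. So $u$ is feasible, and Proposition 2 completes part 2).

For $\beta<\beta_c$, the function $r$ is strictly increasing in both $s$ and $\beta$. An incomparable pair therefore violates (8) with $\gamma=r$, while a comparable pair satisfies it with equality. The closure of a totally ordered set is totally ordered, so it meets each line $s+\beta=\text{const}$ at most once. It has area zero by Fubini's theorem. Apply this to the set of $\theta$ with $\beta<\beta_c$ at which a given sequence of estimators has risk at most $n^{-r(\theta)+o(1)}$. □

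### E. Proof of Proposition 4

Here constants may also depend on $\beta$ and on the number $\eta$ chosen below.

Split $Y$ at $|\lambda|=1/h$. The high-frequency part of $y$ is bounded by $C\delta h^{\beta-2}$. Since $\beta<m+3$, the same bound holds on $|x|\le h$ for the Taylor remainder of the low-frequency part. Hence the images belong to $\mathcal F_\theta$ for small $\delta$.

Put $H=|V|^2S^2/(|V|^2S^2+\tau)$. Maximizing over the phase of $Y$ gives the worst bias

$$b=\delta\int|1-G(h\lambda)H(\lambda)|\,S\,d\lambda .$$

Let $R=C_1\max\{1,\tau^{-1/(2\alpha+2\beta)}\}$, with $C_1$ large. At least half of $E(R,1)$ lies in $|\lambda|\ge cR$. On that part, $H\le CR^{-2\alpha-2\beta}/\tau\le1/(2\|G\|_\infty)$. Thus

$$b^2\ge cR^{4-2\beta}\ge c\min(1,\tau)^{(\beta-2)/(\alpha+\beta)}.$$

Choose $h_0>0$ so that $|G(h\lambda)|\ge1/2$ for $h\le h_0$ and $|\lambda|\le R_0$. If $h>h_0$, then $|G(h\lambda)|\le1/2$ outside a fixed disc, so $b\ge c$. We may therefore assume that $h\le h_0$ and that $\tau$ is small.

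Fix $\eta\in(0,1/4)$. Remove from $E(R_0,\sqrt\tau)$ the points where $|V|\le\tau^{1/2+\eta}$. By condition 1), a set of area at least $c\sqrt\tau$ remains. On it $|K|^2\ge c\tau^{2\eta-1}$. The maximal risk is consequently at least

$$c\big(\tau^{(\beta-2)/(\alpha+\beta)}+n^{-1}\tau^{2\eta-1/2}\big).$$

Minimizing over $\tau$ and letting $\eta\to0$ gives the exponent $r_W$. Finally, $r_W<r(\theta)$ because $(2\alpha+4-\beta)_+<\alpha+2$. □

### F. Proof of Proposition 5

*Upper bounds.* The points $ja \bmod 1$, $|j|\le R$, include zero and are $c_a/(2R)$-separated. So at most $CRz$ nonzero indices satisfy $\operatorname{dist}(ja,\mathbb Z)\le z$. Also $R|\operatorname{sinc}(aj)|\ge c\operatorname{dist}(ja,\mathbb Z)$ for $0<|j|\le R$, while the value at $j=0$ is $R\ge1$.

Hence $\xi(j)=R|\operatorname{sinc}(aj)|$ satisfies (9) for counting measure, with $\kappa=1$. The argument following (9) gives condition 1) for counting measure on $\mathbb Z^2$. Lemmas 1 and 2 then hold with sums in place of frequency integrals.

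*Lower bound.* Given two members of a narrow set, let $(s,\beta)$ be their join. Choose among them $\theta_a=(s_a,\beta)$ and $\theta_b=(s,\beta_b)$, possibly equal. Suppose that $n<A^{-3-(8-\beta)/s}$, and put

$$\rho=A^{-1/s},\qquad T=\lceil\rho^{s+2-\beta}\rceil,\qquad R=16\rho/c_a .$$

By (10) and $s_a\ge s$, we have $0\le s+2-\beta\le1$. Thus $T\le2\rho$, and (10) also gives $T^{s_a}\le C/A$.

Take a real smooth $w$ supported in the unit disc such that $\psi=\partial_1\partial_2w$ has $\psi(0)=1$. Let $\psi_R$ and $w_R$ be the periodizations of $\psi(R\,\cdot)$ and $w(R\,\cdot)$. With $d_j=(1-|j|/T)_+$ and $e_1=(1,0)$, define

$$y_b=\delta A\,\psi_R,\qquad y_a=-\delta A\sum_{j\ne0}d_j\,\psi_R(\cdot-ja\,e_1).$$

The centers are $c_a/(2T)$-separated, and each bump has radius at most $c_a/(8T)$. The supports are therefore disjoint.

The image $y_b$ satisfies the local condition in (3) by the derivative bound used in Appendix B. The image $y_a$ vanishes for $|x|\le c_a/(4T)$ and is bounded by $C\delta A\le C\delta T^{-s_a}$. It therefore satisfies the local condition with exponent $s_a$. For $\lambda\in\mathbb Z^2$,

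$$|Y_b(\lambda)|\le C\delta\rho^{-s-2}(1+|\lambda|/\rho)^{-m-3},\qquad |Y_a(\lambda)|\le2T|Y_b(\lambda)| .$$

Since $\beta_b\le s+2$ and $T\rho^{-s-2}\le2\rho^{-\beta}$, the envelope inequality in (13) places both images in their classes for small $\delta$.

Integration over the box gives

$$v*\psi_R=(aR)^{-2}\sum_{\epsilon_1,\epsilon_2=\pm1}\epsilon_1\epsilon_2\,w_R\big(\cdot+\tfrac a2(\epsilon_1,\epsilon_2)\big).$$

Summation by parts in $j$ shows that $v*(y_b-y_a)$ is the sum of two rows. Each row has $2T$ disjoint translates of $w_R$, with coefficients of modulus $\delta A(aR)^{-2}|d_j-d_{j-1}|=\delta A(aR)^{-2}/T$. Therefore

$$\|v*(y_b-y_a)\|_2^2\le C\delta^2A^2\rho^{-6}/T\le C\delta^2A^{3+(8-\beta)/s}\le C\delta^2/n .$$

The testing step of Appendix B now proves Proposition 1 for this pair.

The proofs of Propositions 2 and 3 use Proposition 1 only for pairs in $\Theta$, so they carry over. Finally, every point of $\Pi$ with $s+1<\beta<s+2$ and $\beta<8$ has a narrow neighborhood in $\Pi$. Countably many such neighborhoods cover the strip. □
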